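\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\title[Exact Whitney Stratifications and Symmetric Cones]{Exact Whitney Stratifications of Algebraic Boundaries Characterize Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Algebraic boundary, Conormal space, Normal cone, Whitney stratification, Symmetric cone}
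\subjclass[2020]{52A20, 14P10, 14N05, 32S60, 17C37}

\begin{document}

\begin{abstract}
The Whitney stratification of the algebraic boundary of a semi-algebraic convex body gives candidates for the components of the algebraic boundary of the dual body, and it bounds the dimensions of normal cones. We call it exact if every stratum meets the body and this bound is attained at every point. We prove that a convex body and its dual both have exact Whitney stratifications if and only if the body is a base of a symmetric cone.
\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\RR^n$ be a semi-algebraic convex body with $0\in\inte K$, and let $K^\circ$ be its dual body. The algebraic boundary $\partial_aK$ is the Zariski closure of $\partial K$, which we always take in the complex projective space $\PP^n$. We write $N_K(x)$ for the normal cone at $x\in K$.

Sinn \cite[Corollary~3.9]{Sinn} showed that the components of $\partial_aK^\circ$ are dual to those irreducible families $Z$ of extreme points along which $\dim N_K(x)=\codim Z$. Such a family is \emph{exceptional} if it is not a component of the Zariski closure of the set of all extreme points. The iterated singular loci of $\partial_aK$ can miss an exceptional family. Dai, Li, Yang and Zhi \cite{DLYZ} proved that nothing is missed once these loci are refined to a Whitney~(a) stratification. The strata are only candidates, however, and false candidates are not always easy to recognize.

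\begin{example}
The Xano body of \cite[Example~6.1]{DLYZ} is bounded by the surface $x^4+(z+1)^3=(y+2)(z+1)^2$ and the plane $y=1$. Its extreme point $p=(0,-2,-1)$ is a Whitney stratum. The body contains $p+(\pm t^3,2t^4,t^4)$ for small $t>0$, so every element of $N_K(p)$ has first coordinate $0$. Thus $\dim N_K(p)\le2$. Contrary to what is stated there, the plane dual to $p$ is not a component of $\partial_aK^\circ$.
\end{example}

By the \emph{canonical stratification} of $K$ we mean Teissier's minimal Whitney stratification of $\partial_aK$, together with the open stratum $\PP^n\setminus\partial_aK$. If $x\in K$ lies in the stratum $S$, then $\dim N_K(x)\le\codim S$ (Lemma~\ref{lem:ineq}). We are interested in the case where nothing is superfluous.

\begin{definition}\label{def:exact}
A Whitney stratification of $\PP^n$ is \emph{exact} for $K$ if
\begin{enumerate}
\item[(E1)] every stratum meets $K$;
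\item[(E2)] $\dim N_K(x)=\codim S$ for every stratum $S$ and every $x\in S\cap K$.
\end{enumerate}
\end{definition}

The canonical stratification of a simplex is exact. So is that of the set of positive semidefinite matrices of trace one, which is the stratification by rank. So is that of any body whose algebraic boundary is smooth and avoids the interior, and there are many of these. The first two examples differ from the third in being self-dual.

\begin{question}
For which $K$ are the canonical stratifications of both $K$ and $K^\circ$ exact?
\end{question}

A proper convex cone is \emph{symmetric} if it is self-dual for some inner product and its linear automorphisms act transitively on its interior. Let $\co(K)\subset\RR^{n+1}$ be the cone over $K$. We answer the question as follows.

\begin{theorem}[Theorem~\ref{thm:main}]
Let $K\subset\RR^n$ be a semi-algebraic convex body with $0\in\inte K$. The canonical stratifications of $K$ and $K^\circ$ are both exact if and only if $\co(K)$ is a symmetric cone.
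\end{theorem}

The symmetric cones are the direct sums of rays, Lorentz cones, and cones of positive semidefinite Hermitian matrices over $\RR$, $\CC$, $\mathbb H$ or, in size three, $\mathbb O$ \cite{FK}. So the answer consists of triangles and ellipses for $n=2$, and of tetrahedra, cones over ellipses and ellipsoids for $n=3$. It also follows that the phenomena studied in \cite{Sinn,DLYZ} always come with a failure of exactness.

\begin{corollary}\label{cor:main}
Suppose that $K$ has an exceptional family of extreme points, or that the stratification of $\partial_aK$ by iterated singular loci violates Whitney's condition~(a). Then the canonical stratification of $K$ or of $K^\circ$ is not exact.
\end{corollary}

Known characterizations of symmetric cones typically assume a large automorphism group or a supply of projections; see for example \cite{AS,BH}. Here no linear map is given in advance, and the automorphisms have to be constructed.

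The proof has three steps. We first compare the conormal spaces of the strata with the normal cycle of $K$, in the spirit of \cite{Sinn,PSW}. This gives a complex form of the \emph{Terracini convexity} of Saunderson and Chandrasekaran \cite{SC}. Their real condition would not be enough, since it holds for every smooth cone. The main step is a topological argument which yields modular laws for the faces. Convex bodies with modular face lattices were studied by Labardini-Fragoso, Neumann-Coto and Takane \cite{LNT}, who related them to cones of Hermitian matrices; we do not use their results. Finally, we build automorphisms from faces bounded by quadrics. Quadrics play a similar role in the Hilbert ball property of Alfsen and Shultz \cite{AS} and in Zak's classification of Scorza varieties \cite{Zak}.

We use Whitney's condition~(b), and we use (E2) at all points. We do not know whether condition~(a), or (E2) at one point of each stratum, would suffice.

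\smallskip
\noindent\textbf{Structure of the paper.}
Section~\ref{sec:prelim} collects the facts we need on cones and stratifications. Section~\ref{sec:dual} relates the stratifications of a cone and its dual. The modular laws are proved in Section~\ref{sec:modular}, and the main theorem in Section~\ref{sec:main}. The examples in Section~\ref{sec:examples} show that none of the hypotheses can be dropped.

\section{Convex Cones and Whitney Stratifications}\label{sec:prelim}

\subsection{Faces and Duality}
Let $V$ be a finite-dimensional real vector space. Let $C\subset V$ be a \emph{proper} cone, that is, a closed pointed convex cone with nonempty interior, and let $C^\vee\subset V^*$ be its dual. For $x\in C$ and $l\in C^\vee$ put
\[
N(x)=C^\vee\cap x^\perp,\qquad N(l)=C\cap l^\perp .
\]
If $C=\co(K)$, then $C^\vee=\co(K^\circ)$ and $\dim N((1,x))=\dim N_K(x)$.

A nonzero point of a cone is \emph{extreme} if it spans an extreme ray. We write $\ri E$ for the relative interior of a face $E$, and $E\vee E'$ for the smallest face containing two faces or points. The sum of a point of $\ri E$ and a point of $\ri E'$ lies in $\ri(E\vee E')$. The face $E^\triangle=C^\vee\cap E^\perp$ equals $N(x)$ for every $x\in\ri E$. If all faces of $C$ and $C^\vee$ are exposed, then $E\mapsto E^\triangle$ is an anti-isomorphism of face lattices.

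A \emph{Lorentz cone} is a cone linearly isomorphic to
\begin{equation}\label{eq:lorentz}
\{(a,b,a')\in\RR\oplus B\oplus\RR\mid a,a'\ge0,\ aa'\ge\|b\|^2\},
\end{equation}
where $B$ is a Euclidean space, possibly zero. Any two extreme rays can serve as the $a$-axis and the $a'$-axis. A proper cone of dimension at least $2$ whose boundary lies on a quadric is a Lorentz cone. Indeed, the quadratic form is hyperbolic with respect to each interior point, and it is nondegenerate because the cone is pointed.

\subsection{Whitney Stratifications}
A \emph{Whitney stratification} of $\PP^n$ or $V_\CC$ will mean a finite partition into smooth irreducible locally closed subvarieties which is stable under complex conjugation and satisfies condition~(b). We write $T_z$ for the tangent space at $z$ of the stratum containing $z$. Condition~(b) says the following. Suppose that $u_j\to u$ within a stratum, that $v_j\to u$, that $T_{v_j}\to T$, and that the lines spanned by $v_j-u_j$ converge. Then their limit lies in $T$. This implies condition~(a), namely $T_u\subset T$.

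We use the same letter for a real subspace and its complexification. If a stratum $S$ has real points, then $S(\RR)$ is a manifold of dimension $\dim S$, and its nonempty open subsets are Zariski dense in $S$. The connected components of the sets $S(\RR)$ are the \emph{real strata}. They also satisfy condition~(b).

For a stratum $S\subset V_\CC$, let $\Lambda_S\subset V_\CC\times V_\CC^*$ be the closure of the conormal bundle $\{(z,l)\mid z\in S,\ l\in T_z^\perp\}$. It is irreducible of dimension $\dim V$. We use five known results.
\begin{enumerate}
\item[(W1)] The closure of a stratum is a union of strata, and likewise for real strata \cite[Chapter~II, \S5]{GWPL}.
\item[(W2)] (Thom's first isotopy lemma.) Let $A$ be a closed Whitney stratified subset of a manifold. Suppose that a smooth map to an open convex set is proper on $A$ and a submersion on each stratum. Then $A$ is a trivial bundle over this set, compatibly with the strata \cite[Chapter~II, \S5]{GWPL}.
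\item[(W3)] Complex Whitney stratifications satisfy Verdier's condition \cite[Chapter~V, Th\'eor\`eme~1.2]{Tei}. In particular, for each $z$ there is a constant $c$ with $|l(v)|\le c\,\|z'-z\|\,\|l\|\,\|v\|$ for all $z'$ near $z$, all $l\in T_{z'}^\perp$ and all $v\in T_z$.
\item[(W4)] In a complex Whitney stratification, $\{z\}\times T_z^\perp\subset\Lambda_S$ only if $z\in S$ \cite[Chapter~V, Proposition~1.2.1]{Tei}; see also \cite[Part~I, \S1.8]{GM}.
\item[(W5)] A complex hypersurface has a coarsest Whitney stratification \cite[Chapter~VI]{Tei}.
\end{enumerate}

\begin{lemma}\label{lem:ineq}
Consider a Whitney stratification of $\PP^n$ whose open stratum $U$ misses $\partial K$. Then $K$ is a union of real strata, and $N_K(x)\subset T_x^\perp$ for all $x\in K$. An exact stratification has this property, and it is the canonical one.
\end{lemma}

\begin{proof}
The set $U\cap K$ is open and closed in $U(\RR)$, and it is dense in $K$. By (W1), $K$ is a union of real strata. A functional in $N_K(x)$ attains its minimum over the real stratum of $x$ at $x$, so it vanishes on $T_x$.

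Suppose that the stratification is exact. Then $U\cap K=\inte K$ by (E2). Every other stratum meets $\partial K$ in a Zariski dense subset of itself, so $\PP^n\setminus U=\partial_aK$. By (W5), each stratum $S$ lies in a canonical stratum $S_1$. For $x\in S\cap K$ we have $\codim S=\dim N_K(x)\le\codim S_1$. Hence all strata inside the irreducible variety $S_1$ are dense in it, and $S=S_1$.
\end{proof}

The cones over the strata of $\PP^n$, together with $\{0\}$, form a conic Whitney stratification of $\CC^{n+1}$. We define exactness for a proper cone as in Definition~\ref{def:exact}, and we work with cones from now on. Note that $z\in T_z$ for all $z$.

\section{Duality of Exact Stratifications}\label{sec:dual}

From here through Proposition~\ref{prop:simple}, $C\subset V$ is a proper semi-algebraic cone, and $V_\CC$ and $V_\CC^*$ carry conic Whitney stratifications which are exact for $C$ and $C^\vee$. Thus both cones are unions of real strata, and
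\[
\spn N(x)=T_x^\perp\quad(x\in C),\qquad \spn N(l)=T_l^\perp\quad(l\in C^\vee).
\]
Every statement about $C$ applies to $C^\vee$ as well.

\subsection{Conormal Spaces and Faces}

\begin{lemma}\label{lem:reflex}
For all $z,z'\in V_\CC$ and $l\in V_\CC^*$,
\begin{gather}
l\in T_z^\perp\iff z\in T_l^\perp,\label{eq:reflex}\\
T_{z+z'}\subset T_z+T_{z'}.\label{eq:terr}
\end{gather}
\end{lemma}

\begin{proof}
By condition~(a), the constructible set $\Lambda=\{(z,l)\mid l\in T_z^\perp\}$ is closed. Its irreducible components are the $\Lambda_S$. For each stratum $S$, the set $S\cap C$ is Zariski dense in $S$, and $N(x)$ is Zariski dense in $T_x^\perp$ for $x\in S\cap C$. Hence $\Lambda$ is the Zariski closure of $\{(x,l)\in C\times C^\vee\mid l(x)=0\}$. This description is symmetric in $C$ and $C^\vee$, which proves \eqref{eq:reflex}.

If $l$ vanishes on $T_z$ and $T_{z'}$, then $z,z'\in T_l^\perp$. So $z+z'\in T_l^\perp$, and $l$ vanishes on $T_{z+z'}$.
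\end{proof}

We keep the notation $\Lambda$. By the proof, its components are also the closures of the conormal bundles of the strata of $V^*_\CC$.

\begin{lemma}\label{lem:faces}
\leavevmode
\begin{enumerate}[\upshape(i)]
\item The relative interior of a face $E$ of $C$ lies in one stratum $S$, and its relative boundary lies in $\overline S\setminus S$.
\item Every face of $C$ is exposed.
\item Let $S'\subset V^*_\CC$ be a stratum all of whose points in $C^\vee$ are extreme. Then there is a continuous map $y\colon S'\cap C^\vee\to C$ with $N(y(l))=\RR_+l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S$ be the stratum of a general point of $\spn E$, so that $\spn E\subset\overline S$. The normal cone is constant on $\ri E$, and the strata in $\overline S\setminus S$ have smaller dimension than $S$. So $\ri E\subset S$ by (E2). If $x\in E\cap S$, then a neighborhood of $x$ in $\spn E$ lies in the real stratum of $x$, and hence in $C\cap\spn E=E$. Thus $x\in\ri E$.

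(ii) Let $E$ be the smallest exposed face containing a given $x\in C$. Then $N(x)=E^\triangle$. By (i) and (E2), points of the relative boundary of $E$ have larger normal cones, so $x\in\ri E$.

(iii) The set of $y$ with $N(y)=\RR_+l$ is convex. By a partition of unity, it suffices to construct the map near a given $l_0$. Take a general $y_0\in\ri N(l_0)$. By (ii) for $C^\vee$ we have $N(y_0)=\RR_+l_0$, so the stratum $S$ of $y_0$ has codimension one. By (W4) in $V^*_\CC$, the point $(y_0,l_0)$ lies on only one component of $\Lambda$, which must be $\Lambda_S$. Extend $y_0$ to a continuous real section $y(l)\in T_l^\perp$. For $l$ near $l_0$, the point $(y(l),l)\in\Lambda$ lies on no other component, so $y(l)\in S$. Hence $y(l)\in C$, and $N(y(l))$ is a ray containing $l$.
\end{proof}

\subsection{Stratified Subspaces and Quotients}
We call a linear subspace of $V$ \emph{stratified} if its complexification is the closure of a stratum. There are finitely many such subspaces, among them $0$ and $V$.

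\begin{lemma}\label{lem:sub}
If $W$ is stratified, then $C\cap W$ is a face which spans $W$, and $W^\perp$ is stratified. The linear span of any union of strata is stratified.
\end{lemma}

\begin{proof}
Let $W=\overline S$ and $x\in S\cap C$. Then $C$ contains a neighborhood of $x$ in $W$, and $C\cap W=C\cap N(x)^\perp$ is a face. The component $\Lambda_S=W\times W^\perp$ is the closure of the conormal bundle of a stratum of $V^*_\CC$, and this stratum has closure $W^\perp$.

Now let $W$ be the span of strata $S_1,\dots,S_k$. The finite sums of points of the sets $S_i\cap C$ form a convex cone spanning $W$. A general such sum $y$ lies in a stratum $S$ with $W\subset\overline S$. By \eqref{eq:terr} we have $T_y\subset W$, so $\overline S=W$.
\end{proof}

Let $W$ be stratified and let $\pi\colon V\to V/W$ be the projection. The closure $Q$ of $\pi(C)$ has dual cone $Q^\vee=C^\vee\cap W^\perp$. This is a face of $C^\vee$ spanning $W^\perp$, so $Q$ is proper. Call a stratum $S$ \emph{vertical} if $\overline S+W=\overline S$.

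\begin{lemma}\label{lem:quot}
The images of the vertical strata form a conic Whitney stratification of $(V/W)_\CC$ with the following properties.
\begin{enumerate}[\upshape(i)]
\item The relations \eqref{eq:reflex} and \eqref{eq:terr} hold for $z,z'\in(V/W)_\CC$ and $l\in W^\perp$.
\item If $q\in Q$, $l\in Q^\vee$ and $l(q)=0$, then $l\in T_q^\perp$.
\item The set $\inte Q$ is a real stratum, and $\partial Q$ is a union of real strata.
\item If $y\in C$ and $N(y)$ is a ray in $W^\perp$, then $\pi(y)\in\partial Q$ lies in a stratum of codimension one.
\end{enumerate}
\end{lemma}

We do not claim that this stratification is exact for $Q$.

\begin{proof}
Since $W^\perp$ is a closed union of strata, $\Lambda\cap(V_\CC\times W^\perp)$ is a union of components $\Lambda_S$. Each of these strata $S$ is everywhere tangent to $W$, and so is vertical. If $z$ is a general point of a coset of $W_\CC$, then $W\subset T_z$. Hence $\{z\}\times T_z^\perp$ lies in one of these $\Lambda_S$, and $z\in S$ by (W4). Conversely, a vertical stratum which meets a coset contains a dense open subset of it. So the images of the vertical strata partition $(V/W)_\CC$.

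Choose a splitting $V=V/W\oplus W$. A vertical stratum $S$ is open in $\pi(\overline S)\times W$. Therefore $\pi(S)$ is smooth and locally closed, and $T_{\pi(z)}=T_z/W$ for $z\in S$. To check condition~(b), let $u_j\to u$ in $\pi(S)$ and $v_j\to u$, and choose $(u,w)\in S$. There are $w_j\to w$ such that $(v_j,w_j)$ lies in a vertical stratum, and $(u_j,w_j)\in S$ for large $j$. Condition~(b) for these lifts gives condition~(b) in the quotient.

Assertion (i) follows by passing to general lifts. In (ii), the real stratum of $l$ lies in $Q^\vee$, where $q$ is nonnegative. So $q\in T_l^\perp$, and (i) applies. By (ii), $\partial Q$ misses the open stratum, which contains $\inte Q=\pi(\inte C)$. Together with (W1), this gives (iii). In (iv) we have $\pi(y)\in\partial Q$, and a general point $z$ of $y+W$ satisfies $\dim T_z\ge\dim T_y=\dim V-1$.
\end{proof}

\section{Modular Laws for Faces}\label{sec:modular}

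In this section $W_0\subsetneq W_1$ are \emph{consecutive} stratified subspaces, meaning that no stratified subspace lies strictly between them. Then $W_1^\perp\subsetneq W_0^\perp$ are consecutive too. Put $C_i=C\cap W_i$, and let $\pi$ and $Q$ refer to the quotient by $W_0$. The reader may wish to think first of the case $W_0=0$, $W_1=V$.

Let $Y$ be a nonzero stratum of minimal dimension in $W_1/W_0$, so that $\overline Y=Y\cup\{0\}$. Put $\widehat M=Y\cap Q$, and let $M$ be its intersection with a compact base of $Q$. By (E1) and Lemma~\ref{lem:quot}(iii), $M$ is a nonempty compact manifold without boundary. Let $m$ be its dimension. By Lemma~\ref{lem:sub}, $Y$ spans $W_1/W_0$. By Zariski density, so does every connected component of $M$.

Let $S'$ be any stratum in $W_0^\perp\setminus W_1^\perp$ with $\overline{S'}\setminus S'\subset W_1^\perp$, for instance one of minimal dimension. Let $M'$ be its intersection with a compact base of $Q^\vee$. This is a nonempty manifold, which is not yet known to be compact. Every $l\in M'$ is extreme. Otherwise the smallest face containing $l$ would be generated by its relative boundary, which lies in $W_1^\perp$ by Lemma~\ref{lem:faces}(i).

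\begin{lemma}\label{lem:key}
\leavevmode
\begin{enumerate}[\upshape(i)]
\item Every extreme point of $Q^\vee$ outside $W_1^\perp$ lies in $S'$.
\item Let $x\in\widehat M$ and $l\in M'$ with $l(x)>0$. If $z\in T_l^\perp\subset V/W_0$ and $x+z\in\inte Q$, then $z\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\dim V/W_0$, and define
\begin{align*}
\Omega&=\{(x,l)\in\widehat M\times M'\mid l(x)>0\},\\
\Gamma&=\{(x,z,l)\mid (x,l)\in\Omega,\ z\in T_l^\perp,\ x+z\in\inte Q\}.
\end{align*}
The set $\Gamma$ is open in a real vector bundle over $\Omega$, and it is a manifold of dimension $m+k$. The fibers of $\Gamma\to\Omega$ are convex. With $y(l)$ as in Lemma~\ref{lem:faces}(iii), put $\sigma(x,l)=(x,\pi(y(l)),l)$. No nonzero element of $Q^\vee$ vanishes at both $x$ and $\pi(y(l))$, so their sum lies in $\inte Q$. Thus $\sigma$ is a section, and $\sigma(\Omega)$ is a deformation retract of $\Gamma$. We study the map
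\[
p\colon\Gamma\to\inte Q,\qquad p(x,z,l)=x+z.
\]

\emph{Step 1: $p$ is a submersion.} Suppose that $\xi\in W_0^\perp$ annihilates the image of $dp$ at $(x,z,l)$. Then $\xi\in T_x^\perp$. The conormal bundle $L\subset V/W_0\times W_0^\perp$ of $S'(\RR)$ is Lagrangian, and it is invariant under scaling of the second factor. The functional $\xi$ annihilates the projection of the tangent space $T_{(z,l)}L$ to the first factor. So $(0,\xi)$ is symplectically orthogonal to $T_{(z,l)}L$, and therefore belongs to it. Choose a curve $(z(s),l(s))$ in $L$ with
\[
z(s)=z+O(s^2),\qquad l(s)=l+s\xi+O(s^2).
\]
By \eqref{eq:reflex} we have $l(s)\in T_{z(s)}^\perp$. By (W3), the restriction of $l(s)$ to $T_z$ is $O(s^2)$, so $\xi\in T_z^\perp$. By \eqref{eq:terr}, $\xi$ vanishes on $T_{x+z}=V/W_0$.

\emph{Step 2: $p$ is proper.} Let $(x_j,z_j,l_j)\in\Gamma$ with $e_j=x_j+z_j\to e\in\inte Q$. Write $x_j=u_j/t_j$ with $u_j\in M$ and $t_j>0$. Since $l_j(z_j)=0$, we have $t_j=l_j(u_j)/l_j(e_j)$. After passing to a subsequence, $u_j\to u\in M$ and $l_j\to l\in Q^\vee\setminus\{0\}$. In particular $l(e)>0$.

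If $l(u)>0$, then $l\notin W_1^\perp$. So $l\in M'$, and the sequence converges in $\Gamma$. If $l(u)=0$, then $t_j\to0$, and the points $v_j=u_j-t_je_j=-t_jz_j$ converge to $u$. By \eqref{eq:reflex}, $l_j$ vanishes on $T_{v_j}$. Condition~(b) for $u_j$ and $v_j$ now gives $l(e)=0$, a contradiction.

By Ehresmann's theorem, $\Gamma$ is a trivial bundle over $\inte Q$. Its fiber $\Gamma_e$ is a compact $m$-manifold without boundary.

\emph{Step 3: a subbundle on which $z\in Q$.} Let
\[
A=\{(x,z)\in\widehat M\times\partial Q\mid x+z\in\inte Q\}.
\]
For $e\in\inte Q$ and $u\in M$ there is a unique $t>0$ with $e-tu\in\partial Q$, and it depends continuously on $(e,u)$. So $A\cong\inte Q\times M$, and the sum map $A\to\inte Q$ is proper. The real strata in $\partial Q$ induce a Whitney stratification of $A$. By \eqref{eq:terr}, the sum map is a submersion on each stratum.

Let $A^1\subset A$ be the open subset on which $\codim T_z=1$. It is a manifold of dimension $m+k$, and by (W2) it is a trivial bundle over $\inte Q$. For $(x,z)\in A^1$, Lemma~\ref{lem:quot}(ii) shows that exactly one point $l_z$ of our base of $Q^\vee$ vanishes at $z$. It depends continuously on $z$. Since $l_z(x)=l_z(x+z)>0$, it does not lie in $W_1^\perp$. Put
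\[
\Sigma=\{(x,z,l)\in\Gamma\mid (x,z)\in A^1\}.
\]
On $\Gamma$, the point $z$ never lies in the open stratum, by \eqref{eq:reflex}. Hence a point $z$ in a real stratum of codimension one stays in that stratum under small motions in $\Gamma$, and $\Sigma$ is open in $\Gamma$.

The projection $\Sigma\to A^1$ is injective because $l=l_z$. By invariance of domain it is an open embedding. Its image is given by the condition $l_z\in S'$, which is closed in $A^1$ because $\overline{S'}\setminus S'\subset W_1^\perp$. So $\Sigma$ is identified with a union of connected components of $A^1$. It is therefore a trivial bundle over $\inte Q$, with fiber $\Sigma_e\subset\Gamma_e$.

\emph{Step 4: comparison of the two bundles.} By Lemma~\ref{lem:quot}(iv), $\Sigma$ contains $\sigma(\Omega)$. So the inclusion $\Sigma\subset\Gamma$ is surjective on homology. Both bundles are trivial over a contractible base, and hence
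\[
H_m(\Sigma_e;\mathbb Z/2)\longrightarrow H_m(\Gamma_e;\mathbb Z/2)
\]
is surjective for every $e$. The fundamental class of a compact manifold does not come from a proper subset. Thus $\Sigma=\Gamma$, which proves (ii).

Now $\Sigma$ is open in $A$, and it is also closed, since it is proper over $\inte Q$. Every component of $M$ spans $W_1/W_0$, so it contains a point $x$ with $(x,l)\in\Omega$ for some $l$. Hence $\Sigma$ meets every component of $A\cong\inte Q\times M$, and $\Sigma=A$. Let $l\in Q^\vee\setminus W_1^\perp$ be extreme. Choose $x\in M$ with $l(x)>0$, and $y\in C$ with $N(y)=\RR_+l$. Then $(x,\pi(y))\in A=\Sigma$, so $l\in S'$. This proves (i).
\end{proof}

\begin{proposition}\label{prop:modular}
\leavevmode
\begin{enumerate}[\upshape(i)]
\item The extreme points of $C_1$ outside $W_0$ lie in a single stratum $S$, and $\overline S\setminus S\subset W_0$. For each such point $x$, we have $\pi(C_0\vee x)=\RR_+\pi(x)$.
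\item Let $x\in C_1$ and $l\in Q^\vee$ be extreme points with $l(x)>0$, and let $E$ be a face of $C$. Then
\begin{align}
(E\vee x)\cap N(l)&=E&&\text{if } C_0\subset E\subset N(l),\label{eq:m1}\\
(E\cap N(l))\vee x&=E&&\text{if } x\in E\subset C_1.\label{eq:m2}
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The set $\pi^{-1}(\overline Y)$ is the closure of a vertical stratum. Let $S$ be a stratum of minimal dimension in $\pi^{-1}(\overline Y)\setminus W_0$. Then $\overline S\setminus S\subset W_0$. Apply Lemma~\ref{lem:key}(i) to $C^\vee$ and the pair $W_1^\perp\subset W_0^\perp$, with $S$ in the role of $S'$. It shows that every extreme $x\in C_1\setminus W_0$ lies in $S$. In particular $\pi(x)\in\widehat M$.

The relative interior of $E=C_0\vee x$ meets $x+W_0\subset\pi^{-1}(\overline Y)$. By Lemma~\ref{lem:faces}(i), $\pi(\spn E)\subset\overline Y$. If this subspace had dimension at least $2$, its nonzero points would form a connected subset of $Y(\RR)$ meeting $Q$. They would all lie in $Q$, which is impossible because $Q$ is pointed.

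(ii) By Lemma~\ref{lem:key}(i) we may assume $l\in M'$. Let $C_0\subset E\subset N(l)$, let $y\in\ri E$, and let $u\in(E\vee x)\cap N(l)$. Then $x+y-\varepsilon u\in C$ for some $\varepsilon>0$. For $0<\delta<1$, put
\[
z_\delta=\pi\big((1-\delta)(y-\varepsilon u)+\delta\,y(l)\big)\in T_l^\perp .
\]
Since $\pi(x+y(l))\in\inte Q$, we have $\pi(x)+z_\delta\in\inte Q$. So $z_\delta\in Q$ by Lemma~\ref{lem:key}(ii), and in the limit $\pi(y-\varepsilon u)\in Q$. Every $l'\in E^\triangle$ lies in $Q^\vee$ and vanishes at $y$. Hence $l'(u)\le0$, and so $l'(u)=0$. As $E$ is exposed, $u\in E$. This proves \eqref{eq:m1}.

If $x\in E\subset C_1$, then \eqref{eq:m1} for $C^\vee$ gives $(E^\triangle\vee l)\cap N(x)=E^\triangle$. Passing to dual faces, we obtain \eqref{eq:m2}.
\end{proof}

\begin{corollary}\label{cor:onto}
If $P$ is a face with $C_0\vee P=C_1$, then $W_0+\spn P=W_1$.
\end{corollary}

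\begin{proof}
We claim that for all faces $P\subset C_1$ and $E\supset C_0$,
\begin{equation}\label{eq:m3}
(C_0\vee P)\cap E=C_0\vee(P\cap E).
\end{equation}
The face $E$ is a finite intersection of faces $N(l)$ with $l\in Q^\vee$ extreme, so by iteration we may assume $E=N(l)$. The case $P\subset N(l)$ is clear. Otherwise choose an extreme $x\in P$ with $l(x)>0$, and put $E'=C_0\vee(P\cap N(l))$. Then $C_0\vee P=E'\vee x$ by \eqref{eq:m2}, and $(E'\vee x)\cap N(l)=E'$ by \eqref{eq:m1}.

Now suppose $C_0\vee P=C_1$, and let $x\in C_1\setminus W_0$ be extreme. By \eqref{eq:m3} with $E=C_0\vee x$, the face $P\cap E$ is not contained in $C_0$. So $\pi(x)\in\pi(P)$ by Proposition~\ref{prop:modular}(i). These points $\pi(x)$ span $W_1/W_0$.
\end{proof}

\section{Characterization of Symmetric Cones}\label{sec:main}

We first split $C$ into summands without stratified subspaces, and then construct automorphisms of each summand.

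\begin{proposition}\label{prop:split}
Let $V_1,\dots,V_s$ be the minimal nonzero stratified subspaces of $V$. Then $V=\bigoplus V_i$ and $C=\bigoplus(C\cap V_i)$. Each cone $C\cap V_i$ and its dual have exact stratifications for which $0$ and $V_i$ are the only stratified subspaces of $V_i$.
\end{proposition}

\begin{proof}
The subspaces $V_i^\perp\subset V^*$ are consecutive. By Proposition~\ref{prop:modular}(i), the extreme points of $C^\vee$ outside $V_i^\perp$ lie in one stratum $S_i'$. For $j\ne i$, the subspace $V_j^\perp$ is spanned by extreme points of $C^\vee$ and is not contained in $V_i^\perp$. So it meets $S_i'$, and therefore contains $S'_i$.

Let $P$ be a face with $P\cap V_i=0$ for all $i$. Then $(C^\vee\cap V_i^\perp)\vee P^\triangle=C^\vee$, so $V_i^\perp+\spn P^\triangle=V^*$ by Corollary~\ref{cor:onto}. Thus the points of $P^\triangle\cap S_i'$ restrict to a spanning set of $V_i^*$, and they vanish on $V_j$ for $j\ne i$. We conclude that
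\begin{equation}\label{eq:onto}
\text{the restriction map }\spn P^\triangle\longrightarrow\textstyle\bigoplus_iV_i^*\text{ is surjective.}
\end{equation}
Taking $P=0$, we see that the sum $R=\sum V_i$ is direct. It is stratified by Lemma~\ref{lem:sub}.

Suppose that $R\ne V$, and choose $W$ such that $R\subsetneq W$ are consecutive. Take $y\in\ri(C\cap W)$. The closed convex set $(y+R)\cap C$ contains no line, so it has a zero-dimensional face $\{p\}$. Let $P$ be the face of $C$ with $p\in\ri P$. Then $R\cap\spn P=0$. Since $p+w=y+w'$ for some $w,w'\in C\cap R$, we also have $(C\cap R)\vee P=C\cap W$. By Corollary~\ref{cor:onto}, $W=R\oplus\spn P$.

By \eqref{eq:onto}, the space $T_p=(\spn P^\triangle)^\perp$ meets $R$ only in $0$. As $\spn P\subset T_p\subset W$, it follows that $T_p=\spn P$. By Lemma~\ref{lem:faces}(i), $\spn P$ is then the closure of the stratum of $p$. So it is a nonzero stratified subspace containing no $V_i$, a contradiction.

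Hence $V=\bigoplus V_i$, and we may identify $V_i^*$ with the stratified subspace $(\sum_{j\ne i}V_j)^\perp$. Every extreme point of $C^\vee$ lies in some $S_i'\subset V_i^*$. So $C^\vee=\bigoplus(C^\vee\cap V_i^*)$, and dually $C=\bigoplus(C\cap V_i)$. The strata contained in $V_i$ and in $V_i^*$ give the required stratifications, because restriction lowers both sides of (E2) by $\dim V-\dim V_i$.
\end{proof}

\begin{proposition}\label{prop:simple}
If $0$ and $V$ are the only stratified subspaces, then $C$ is symmetric.
\end{proposition}

\begin{proof}
We may assume $\dim V=n+1\ge2$. We use Proposition~\ref{prop:modular} with $W_0=0$ and $W_1=V$. The extreme points of $C$ lie in a stratum $S$ with $\overline S=S\cup\{0\}$. Conversely, every point of $S\cap C$ is extreme by Lemma~\ref{lem:faces}(i). So $S$ is the cone over a smooth irreducible projective variety $Z\subsetneq\PP^n$ which spans $\PP^n$. In particular $n\ge2$. In the same way, $C^\vee$ gives a variety $Z'\subsetneq(\PP^n)^*$.

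\emph{Step 1: the case of a hypersurface.} Suppose that $\codim Z=1$. Then $N(x)$ is a ray for every extreme $x$, and these rays cover $\partial C^\vee$. So $Z'$ is a hypersurface, and it is the dual variety of $Z$. Since both are smooth, their degrees $d,d'\ge2$ satisfy the class formulas $d'=d(d-1)^{n-1}$ and $d=d'(d'-1)^{n-1}$. Hence $d=2$, and $C$ is a Lorentz cone. The same holds if $\codim Z'=1$. From now on both codimensions are at least $2$.

\emph{Step 2: two general extreme points generate a Lorentz cone.} Let $x,y$ be independent extreme points and let $E=x\vee y$. Choose an extreme $l\in C^\vee$ with $l(y)=0<l(x)$. By \eqref{eq:m1}, $E\cap N(l)=\RR_+y$. So every extreme $u\in E\setminus\RR_+y$ satisfies $l(u)>0$, and $E=y\vee u$ by \eqref{eq:m2}. Repeating this argument for the pair $(y,u)$, we find that any two extreme rays of $E$ generate $E$. Therefore all nonzero proper faces of $E$ are rays, and the relative boundary of $E$ lies in $\overline S$.

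By the trisecant lemma, a general secant line of an irreducible nondegenerate variety of codimension at least $2$ meets it in only two points \cite[Chapter~1]{Russo}. Let $\mathcal U\subset S\times S$ be a dense Zariski open set of pairs spanning such lines, and let $(x,y)\in\mathcal U$ be a pair of extreme points. The real lines of $\PP(\spn E)$ near the line $xy$ meet the boundary of $E$ near $x$ and $y$, so they too meet $Z$ in only two points. Hence the algebraic boundary of $E$ has degree $2$, and $E$ is a Lorentz cone.

\emph{Step 3: automorphisms.} Call an extreme point \emph{general} if it lies in the first projection of $\mathcal U$. Fix a general $x$ and any extreme $l\in C^\vee$ with $l(x)>0$. The extreme points $y$ with $(x,y)\in\mathcal U$ are dense in $S\cap C$. For such a point $y$, let $E=x\vee y$. By \eqref{eq:m2}, the proper face $E\cap N(l)$ is nonzero, so it is a ray $\RR_+x'$. Write
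\[
\spn E=\RR x\oplus B\oplus\RR x'
\]
as in \eqref{eq:lorentz}. The space $B$ is tangent to the boundary of $E$ at both $x$ and $x'$, so $B\subset T_x\cap l^\perp$. Moreover $x'\in T_l^\perp$.

The points $y$ span $V$, so $V=T_x+T_l^\perp$, and in particular $\dim Z\ge\dim Z'$. By symmetry the two dimensions are equal, and the sum is direct. Thus
\[
V=\RR x\oplus(T_x\cap l^\perp)\oplus T_l^\perp .
\]
For $t>0$, let $g^{x,l}_t$ act on these summands by the scalars $t^2$, $t$ and $1$. By \eqref{eq:lorentz}, it preserves each of the faces $E$ above. It therefore maps a dense set of extreme points into $C$, and so maps $C$ into $C$. Since this holds for all $t>0$, the maps $g_t^{x,l}$ lie in the identity component $G$ of the automorphism group of $C$.

\emph{Step 4: homogeneity.} Let $e\in\inte C$ and let $x$ be general. Write $e=ax+z$ with $a>0$ and $z\in\partial C$, and choose an extreme $l\in N(z)$. Then $l(x)>0$ and $z\in T_l^\perp$, so $g_t^{x,l}e=t^2ax+z$. Hence the tangent space at $e$ of the orbit $Ge$ contains every general $x$, and these points span $V$. All orbits in the connected set $\inte C$ are thus open, and there is only one.

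\emph{Step 5: self-duality.} Let $w\ne0$ lie in a $G$-invariant subspace $W$, and choose an extreme $l$ with $l(w)\ne0$. For every general $x$ with $l(x)>0$,
\[
\lim_{t\to\infty}t^{-2}g_t^{x,l}w=\frac{l(w)}{l(x)}\,x .
\]
These points $x$ are Zariski dense in $S$, so $W=V$. Thus $G$ acts irreducibly.

The rest is standard. Since $\inte C$ is a connected component of the complement of $\partial_aC$ in $V$, the group $G$ is the identity component of the real algebraic group preserving $\partial_aC$. By Mostow's theorem \cite{Mos}, a completely reducible real algebraic linear group is closed under transposition for a suitable inner product. Use this inner product to identify $V^*$ with $V$. The transpose of a group acting transitively on $\inte C$ acts transitively on $\inte C^\vee$ \cite[\S I.3]{FK}. So both interiors are orbits of $G$. If they were disjoint, some $v\ne0$ would be nonnegative on $C$ and nonpositive on $C^\vee$. Then $v\in C^\vee$ and $\langle v,v\rangle\le0$, which is absurd. Hence $C=C^\vee$.
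\end{proof}

\begin{theorem}\label{thm:main}
Let $K\subset\RR^n$ be a semi-algebraic convex body with $0\in\inte K$. The canonical stratifications of $K$ and $K^\circ$ are both exact if and only if $\co(K)$ is a symmetric cone.
\end{theorem}

\begin{proof}
If both stratifications are exact, then $\co(K)$ is a direct sum of symmetric cones by Propositions~\ref{prop:split} and~\ref{prop:simple}. Hence it is symmetric.

For the converse we use the standard theory of Euclidean Jordan algebras \cite{FK}. A symmetric cone $C$ is the cone of squares of such an algebra $V$. The connected complex structure group has finitely many orbits on $V_\CC$, determined by the ranks in the simple factors. They form a Whitney stratification, because condition~(b) holds at a general point of each orbit and is invariant under the group.

Every orbit contains an idempotent $c\in C$, which gives (E1). Let $V=V(c,1)\oplus V(c,\frac12)\oplus V(c,0)$ be the Peirce decomposition. Then $T_c=V(c,1)\oplus V(c,\frac12)$, and $N(c)$ is the cone of squares of $V(c,0)$. So (E2) holds at $c$. Every point of $C$ is carried to an idempotent by the connected automorphism group of $C$, so (E2) holds everywhere. By Lemma~\ref{lem:ineq}, this stratification is the canonical one. The same applies to $C^\vee\cong C$.
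\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Suppose that both stratifications are exact, so that $\co(K)$ is symmetric. The components of $\partial_aK^\circ$ are defined by the determinants of the simple factors. Their duals are the projective varieties of rank one elements in these factors. These varieties are pairwise disjoint, and their union is the Zariski closure of the extreme points. So no family is exceptional. Moreover, the iterated singular loci of $\partial_aK$ are the loci of corank at least $2,3,\dots$, so they give the rank stratification. It satisfies condition~(b), and hence condition~(a).
\end{proof}

\section{Examples}\label{sec:examples}

In each of the following examples $\co(K)$ is not symmetric, although part of the hypothesis or of the conclusion of Theorem~\ref{thm:main} holds.

\subsection{Exactness on One Side}
\begin{example}
Let $K=\{x_1^4+\dots+x_n^4\le1\}$ with $n\ge2$. Its canonical stratification consists of a smooth quartic and its complement, and it is exact. By Theorem~\ref{thm:main}, that of $K^\circ$ is not.
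\end{example}

\subsection{The Two Conditions}
\begin{example}
Let $K$ be a square. Then $K$ and $K^\circ$ are quadrilaterals, and both satisfy (E2). Condition (E1) fails at the points of $\PP^2$ where opposite sides meet.
\end{example}

\begin{example}
Let $K=\{x^2+y^2\le1,\ x\le3/5\}$, as in \cite[Remark~3.6]{Sinn}. Its algebraic boundary consists of a conic and a line crossing at the two corners of $K$, so its canonical stratification is exact. The dual body is the convex hull of the unit disc and the point $(-5/3,0)$. Its algebraic boundary consists of a conic and two tangent lines, and all three singular points lie on $K^\circ$. So (E1) holds on both sides. Condition (E2) fails only at the two points of tangency, where the normal cone is a ray.
\end{example}

\subsection{A Homogeneous Cone}
\begin{example}
Let $K$ be a base of the Vinberg cone
\[
\{x\in\RR^5\mid x_0,x_1,x_2\ge0,\ x_0x_1\ge x_3^2,\ x_0x_2\ge x_4^2\},
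\]
which is homogeneous but not self-dual. The first quadric is singular along the line $x_0=x_1=x_3=0$ of $\PP^4$. This line does not lie on the second quadric, so it is a component of the singular locus of $\partial_aK$, and hence the closure of a stratum. It meets $K$ in a single point. By Lemma~\ref{lem:ineq}, the stratum itself cannot meet $K$, and (E1) fails.
\end{example}

\end{document}
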